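\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\Hc}{\mathcal H}
\newcommand{\LL}{\mathbb L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eone}{\mathbf e_1}
\newcommand{\eps}{\varepsilon}

\title{Doubly Exponential Error Amplification in Spectrally Stable
Asynchronous Replanning for Linear--Quadratic Mean Field Games}
\author{Claude}
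\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the asynchronous replanning model of Jin, Yao, and Zhang, two populations
of a linear--quadratic mean field game start from erroneous beliefs and take
turns recomputing open-loop plans while the state evolves. Spectral stability
of the two-response cycle is known to keep execution bounded when revisions
accumulate. We determine how large the bound must be. Consider games with
state dimension $d\ge6$, a sufficiently long horizon $T$, coefficients bounded
by a sufficiently large constant, a quantitative local no-conjugate condition,
and cycle spectral radius at most $\rho<1$ at every continuation boundary. Over
these games and all finite revision schedules, the worst factor by which a
belief error is amplified in the physical state is $\exp(\exp(\Theta(dT)))$.
The lower bound comes from explicit games with stable dynamics, a strongly
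monotone stationarity map, and spectral radius zero at every boundary, under
exponentially many equally spaced revisions. For these games we identify the
leading constant in the inner exponent. The amplification persists in the
state limit at a Zeno accumulation and, after passive sensors are added, under
exact local implementation.
\end{abstract}

\noindent\textbf{Key words.} linear--quadratic mean field games, asynchronous
replanning, error amplification, quasinilpotent operators, freezing method,
lower bounds

\smallskip
\noindent\textbf{MSC codes.} 91A16, 49N10, 93D20, 47A10

\section{Introduction}

Jin, Yao, and Zhang \cite{jyz} introduced the following process for a
two-population linear--quadratic (LQ) mean field game on $[0,T]$. Each
population computes an initial open-loop plan from a possibly wrong belief
about the other's initial mean. At exogenous times, one population replaces the
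unexecuted part of its plan by its response to the current state and to the
opponent's current plan. At a continuation boundary $\tau$, the response of
population $m$ depends on the opponent's plan through a compact operator
$\J_m^\tau$. Two responses at the same boundary give the \emph{frozen cycle}
\[
Q_\tau=\J_2^\tau\J_1^\tau .
\]
By \cite[Theorem~4.6]{jyz}, if the continuation problems are well posed,
revisions accumulate at $\bar t<T$, and $r(Q_{\bar t})<1$, then execution is
bounded and the plans converge to the equilibrium restarted from the state
reached.

That theorem does not say how far this state is from the complete-information
trajectory $X^c$. We measure the distance by the \emph{amplification factor}
$G$, the best constant in
\[
\sup_{t\le T}|X_t-X_t^c|\le G\,|\eps|
\]
over all finite schedules and all belief errors $\eps$. Two questions arise.
First, does spectral stability at every boundary bound $G$ in terms of the size
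of the game? Second, does the bound improve when the spectral radius is small
and the equilibrium problem is well conditioned? We show that $G$ is bounded,
that the bound is doubly exponential, and that neither property improves its
order.

\paragraph{From frozen transients to executed errors.}
Let $S=\sup_\tau\sum_{k\ge0}\|Q_\tau^k\|$ be the total transient of the
iteration at a fixed boundary. Under local well-posedness and spectral
stability at every boundary, Theorem~\ref{thm:upper} gives
\begin{equation}\label{eq:intro-upper}
\log G\le C M^5\,S\log(2MS),
\end{equation}
where $C$ is absolute, $M=TL^2$, and $L$ bounds a single response. If the
coefficients are bounded and local well-posedness holds in a quantitative form,
then $M$ and $S$ are at most $e^{CdT}$, where $d$ is the state dimension of one
agent (Proposition~\ref{prop:shooting}). Hence $\log\log G=O(dT)$.

\paragraph{Doubly exponential amplification.}
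Our main result is that both exponentials are attained. For every
$0<\kappa\le1/100$ and every even $\ell\ge2$ we construct a game with
$d=2\ell+2$ whose coefficients do not depend on $T$. Its free dynamics are
exponentially stable, its stationarity map is strongly monotone on $L^2$, and
its equilibrium trajectories depend Lipschitz continuously on the initial
state, all with absolute constants. At every boundary,
\[
r(Q_\tau)=0,\qquad \|\J_1^\tau\|,\ \|\J_2^\tau\|\le1+6\kappa .
\]
Nevertheless, by Theorem~\ref{thm:lower},
\[
\log\log G=\kappa\ell T+O_\kappa(\ell\log T),\qquad T\ge8 .
\]
Thus a single six-dimensional game has amplification doubly exponential in its
horizon. The first power of $S$ in \eqref{eq:intro-upper} is optimal, and the
worst case over bounded games is $\log\log G=\Theta(dT)$ for $d\ge6$ and large
$T$ (Corollaries~\ref{cor:power} and~\ref{cor:worst}).

In the construction, successive responses move a plan error from the present to
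the terminal time and back, through a chain of $\ell$ control coordinates. Each
crossing multiplies it by about $e^{\kappa T}$. At the end of the chain both
populations react to the error in the same way, and only the difference of
their reactions is fed back to the start. At a common boundary the difference
is zero. If revisions are $h$ apart, one population executes its reaction for
time $h$ before the other begins, which returns a fraction of order $h$ of the
error. For $h$ near $e^{-\kappa\ell T}$, this loop still has gain above one, and
it is traversed exponentially often in unit time. The example uses an exact
equality of two gains and exponentially many revisions; we make no claim about
generic games.

\paragraph{Zeno limits and local implementation.}
For large $T$, the schedule extends to a Zeno sequence satisfying all
hypotheses of \cite[Theorem~4.6]{jyz}, and the state limit obeys the same lower
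bound (Proposition~\ref{prop:zeno}). With passive sensor coordinates added, the
game also satisfies the recoverability condition of \cite{jyz}, so the local
implementation constructed there produces the same amplification
(Proposition~\ref{prop:local}).

\paragraph{Related work.}
The closest results are in \cite{jyz}. The execution bound there has
unspecified constants that depend on the schedule. The counterexample there has
$r(Q_{\bar t})=4$ and concerns divergence of unexecuted plans while the state
converges. Propagation of erroneous initial information and its correction are
studied in \cite{jryz}, and in \cite{jwyz} for major--minor games. We know of no
earlier quantitative bound for repeated replanning that is uniform over
schedules. Instability of receding-horizon LQ games \cite{shnk} concerns
simultaneous recomputation of a full equilibrium. Classical asynchronous
iteration \cite{cm} allows outdated information, whereas here information is
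current and updates alternate.

Several ingredients come from other subjects. The partition argument behind
\eqref{eq:intro-upper} is the freezing method for slowly varying systems
\cite{desoer,vinograd,hi}, applied to a recursion from which we eliminate the
physical state. Bounding a resolvent through a determinant is also classical
\cite{gk}. Volterra operators on long intervals are well known to combine zero
spectral radius with exponentially large resolvents and transients
\cite{reddy,lw,te}; this accounts for one exponential. Growth through two waves
reflected at the ends of a long interval goes back to Kulikovskii \cite{kul}.
The new element is a reflection that vanishes at every fixed boundary and is
created by the execution of plans between revisions.

\paragraph{Organization.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:upper} proves the
upper bounds, and Section~\ref{sec:lower} constructs the matching games.
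Section~\ref{sec:zeno} treats Zeno limits and local implementation. The
appendices contain the shooting estimates, the cost coefficients of the
example, and a kernel inequality.

\section{Model and amplification factor}\label{sec:model}

We recall the model of \cite{jyz}. Throughout, $T\ge1$, $m\in\{1,2\}$, and
$n=3-m$. Vectors carry the Euclidean norm, matrices the operator norm, and
$\|\cdot\|_p$ is the $L^p$ norm in time.

\subsection{Continuation responses}

Let $X=(z^1,z^2)\in\R^{2d}$ collect the population means. A representative
agent of population $m$ chooses a deterministic control
$u_m\in L^2(0,T;\R^{d_0})$ in
\[
dx_t=(A_mx_t+B_mu_m+C_mX_t+F_m\bar u^m)\,dt+D_m\,dW_t,
\]
taking $X$ and the mean control $\bar u^m$ as given. The running cost is
\[
\tfrac12\Bigl(|u_m|_{R_m}^2+|x-s_m|_{H_m^0}^2
+\sum_{i=1}^2|x-\Gamma_m^iz^i-\eta_m^i|_{H_m^i}^2\Bigr),
\]
with $R_m\succ0$ and $H_m^i\succeq0$. The terminal cost has the same form, with
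barred coefficients and no control term. All coefficients are constant. Put
\begin{equation}\label{eq:blocks}
\Hc_m=(\Hc_{m1},\Hc_{m2}),\qquad
\Hc_{mi}=\one_{\{i=m\}}(H_m^0+H_m^1+H_m^2)-H_m^i\Gamma_m^i,
\end{equation}
and define $\bar\Hc_m$ likewise. Let $\mathsf A$ be
$\operatorname{diag}(A_1,A_2)$ plus the matrix with block rows $C_1,C_2$, and
let $\mathsf B_m$ be $B_m+F_m$ placed in block row $m$.

By \cite[Proposition~B.1]{jyz}, a plan $u_m$ on $[\tau,T]$ is optimal and
consistent for population $m$, given $X_\tau=x$ and the opponent's plan $u_n$,
exactly when
\begin{equation}\label{eq:fbs}
\begin{aligned}
\dot X&=\mathsf AX+\mathsf B_1u_1+\mathsf B_2u_2, & X_\tau&=x,\\
-\dot y^m&=A_m^\top y^m+\Hc_mX+\nu_m, & y^m_T&=\bar\Hc_mX_T+\bar\nu_m,\\
u_m&=-R_m^{-1}B_m^\top y^m .
\end{aligned}
\end{equation}
The constants $\nu_m,\bar\nu_m$ are linear in the cost offsets. We call the
system \emph{homogeneous} when they are set to zero. Let $U_m(\tau)$ be the
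matrix that sends $X_T$ to $X_\tau$ when the homogeneous system with $u_n=0$ is
integrated backward.

\begin{assumption}[Local no-conjugate condition]\label{ass:local}
$U_m(\tau)$ is invertible for $m=1,2$ and all $\tau\in[0,T]$.
\end{assumption}

Then \eqref{eq:fbs} has a unique solution for every $x$ and every $u_n\in L^1$,
and the response is affine:
\[
u_m=K_m^\tau x+\J_m^\tau u_n+h_m^\tau .
\]
A solution on $[\tau,T]$ restricts to a solution on $[s,T]$ for $s>\tau$.
Therefore a response remains the response at later boundaries as long as the
opponent's plan is unchanged. This is the \emph{persistence} property of
\cite[Corollary~4.2]{jyz}.

Let $L\ge1$ be the least constant such that, for all $m$, $\tau$, $x$, $v$ and
$t\in[0,T]$,
\begin{equation}\label{eq:L}
\|e^{\mathsf At}\mathsf B_m\|\le L,\qquad
\|K_m^\tau x+\J_m^\tau v\|_\infty\le L(|x|+\|v\|_1),
\end{equation}
and put $M:=TL^2$. The constant $L$ is finite by Appendix~\ref{app:shooting}.
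Norms and spectra of $\J_m^\tau$ and $Q_\tau=\J_2^\tau\J_1^\tau$ refer to
$\LL(\tau)=L^2(\tau,T;\R^{d_0})$, complexified where needed.

\begin{assumption}[Spectral stability at every boundary]\label{ass:spectral}
There is $\rho<1$ such that $r(Q_\tau)\le\rho$ for all $\tau\in[0,T)$.
\end{assumption}

Since $I-Q_\tau$ is then invertible, every boundary $(\tau,x)$ has exactly one
pair of mutual responses. This pair is the continuation equilibrium. In
particular, the global no-conjugate condition of \cite{jyz} holds, because its
failure would give a nonzero homogeneous solution with zero boundary state
\cite[Proposition~A.1]{jyz}. We define the \emph{frozen transient} by
\[
S:=\sup_{0\le\tau<T}\ \sum_{k\ge0}\|Q_\tau^k\| .
\]

\subsection{Initial plans and replanning}

Let $(X^c,u_1^c,u_2^c)$ be the equilibrium from the true initial mean $X_0$.
Population $m$ misjudges the opponent's block of $X_0$ by $\eps_m\in\R^d$ and
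starts with its plan in the equilibrium from this believed state. Put
$\eps=(\eps_1,\eps_2)$.

A \emph{schedule} is an increasing sequence of times $\sigma_j\in(0,T)$ with
actors $m_j$. At $\sigma_j$ the actor replaces its plan on $[\sigma_j,T]$ by its
response to the physical state $X_{\sigma_j}$ and the opponent's current plan.
By persistence, a second consecutive opportunity of the same actor changes
nothing, so we assume that actors alternate. We regard each plan as a function
on all of $[0,T]$, including its executed part. The change made at $\sigma_j$ is
denoted by $\delta_j$; it vanishes on $[0,\sigma_j)$. The revision is
\emph{genuine} if $\delta_j\ne0$.

\begin{definition}[Amplification factor]
$G$ is the least constant, not smaller than $e$, such that
$|X_t-X_t^c|\le G|\eps|$ for all $X_0$, all $\eps$, all finite schedules, and
all $t\in[0,T]$.
\end{definition}

The convention $G\ge e$ only ensures $\log\log G\ge0$. By causality, $G$ also
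bounds the error under an infinite schedule before its accumulation time.

\section{Schedule-uniform upper bounds}\label{sec:upper}

Plans and the physical state influence each other. The increments $\delta_j$,
however, satisfy a closed linear recursion whose operators are Lipschitz in the
boundary when measured in $L^1$.

\subsection{A recursion for the plan increments}

Let $E_\tau$ denote extension by zero from $[\tau,T]$ to $[0,T]$. For
$f\in L^1(0,T;\R^{d_0})$ define
\[
Z_m^\tau f=\int_0^\tau e^{\mathsf A(\tau-r)}\mathsf B_mf(r)\,dr,\qquad
\N_m^\tau f=E_\tau\bigl(K_m^\tau Z_n^\tau f+\J_m^\tau(f|_{[\tau,T]})\bigr).
\]
Put $\widehat Q_\tau=\N_2^\tau\N_1^\tau$. Operator norms of $\N_m^\tau$ and
$\widehat Q_\tau$ refer to $L^1(0,T)$.

\begin{lemma}[Increment recursion]\label{lem:increment}
Under Assumption~\ref{ass:local}:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\delta_{j+1}=\N_{m_{j+1}}^{\sigma_{j+1}}\delta_j$ for $j\ge2$;
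\item $\|\N_m^\tau f\|_\infty\le L^2\|f\|_1$, $\|\N_m^\tau\|\le M$, and
$\|\N_m^\tau-\N_m^s\|\le2M^2|\tau-s|/T$;
\item $\sum_{k\ge0}\|\widehat Q_\tau^k\|\le\widehat S:=2M^2S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Population $m=m_{j+1}$ responded at $\sigma_{j-1}$. By persistence, its plan
would still be the response at $\sigma_{j+1}$ if $\delta_j$ were zero. The
increment $\delta_j$ shifts the state at $\sigma_{j+1}$ by
$Z_n^{\sigma_{j+1}}\delta_j$ and the opponent's remaining plan by its
restriction. The claim follows because the response is affine.

(b) The first two bounds follow from \eqref{eq:L}. Let $\tau<s$ and
$\phi=\N_m^\tau f$. Persistence for the homogeneous system gives
\[
\phi|_{[s,T]}=K_m^s(Z_n^sf+Z_m^s\phi)+\J_m^s(f|_{[s,T]}).
\]
Hence $\phi-\N_m^sf=\one_{[\tau,s)}\phi+E_sK_m^sZ_m^s\phi$. Since
$|Z_m^s\phi|\le L(s-\tau)\|\phi\|_\infty$, the $L^1$ norm of this difference is
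at most $(1+M)(s-\tau)L^2\|f\|_1$.

(c) On functions that vanish before $\tau$, the operator $\N_m^\tau$ acts as
$\J_m^\tau$. Therefore
\[
\|\widehat Q_\tau^{k+1}f\|_1
\le T\|Q_\tau^k\|\,\|\widehat Q_\tau f\|_\infty
\le M^2\|Q_\tau^k\|\,\|f\|_1 .
\]
The sum is thus at most $1+M^2S$.
\end{proof}

\subsection{A bound in terms of the frozen transient}

\begin{theorem}[Amplification is at most exponential in the transient]
\label{thm:upper}
Under Assumptions~\ref{ass:local} and~\ref{ass:spectral}, there is an absolute
constant $C$ such that
\[
G\le\overline G:=\exp\bigl(CM^5S\log(2MS)\bigr),
\]
and $\sum_j\|\delta_j\|_1\le\overline G|\eps|$ for every schedule.
\end{theorem}

\begin{proof}
It suffices to treat finite schedules. Finiteness of $S$ follows from
Proposition~\ref{prop:shooting} below, whose proof is independent of this one.

\emph{Step 1: the first increments.}
A change $x$ in the initial state changes the equilibrium plans by
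\[
\Delta u_2=(I-Q_0)^{-1}(K_2^0x+\J_2^0K_1^0x),\qquad
\Delta u_1=K_1^0x+\J_1^0\Delta u_2 .
\]
By \eqref{eq:L} and $\|(I-Q_0)^{-1}\|\le S$, we have
$\|\Delta u_2\|_1\le2M^2S|x|$ and $\|\Delta u_1\|_1\le3M^3S|x|$. Let $a_j$ be the
value of $\sum_m\|u_m-u_m^c\|_1$ after the $j$th revision. Then
$a_0\le5M^3S|\eps|$.

The plans $u_1^c,u_2^c$ are mutual responses at every boundary along $X^c$, and
$|X_{\sigma_j}-X^c_{\sigma_j}|\le La_{j-1}$. So the plan adopted at $\sigma_j$
differs from $u^c_{m_j}$ on $[\sigma_j,T]$ by at most $2Ma_{j-1}$ in $L^1$. Both
$a_j$ and $\|\delta_j\|_1$ are therefore at most $3Ma_{j-1}$, and
\begin{equation}\label{eq:first}
\|\delta_j\|_1\le135M^6S|\eps|,\qquad j\le3 .
\end{equation}

\emph{Step 2: freezing.}
Choose $j_0\in\{2,3\}$ with $m_{j_0}=2$ and put $x_k=\delta_{j_0+2k}$. (Shorter
schedules are covered by Step~1.) By Lemma~\ref{lem:increment}(a),
\[
x_{k+1}=\N_2^{t_k}\N_1^{s_k}x_k,\qquad
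s_k=\sigma_{j_0+2k+1},\quad t_k=\sigma_{j_0+2k+2}.
\]
Divide $[0,T)$ into $p=\lceil8M^3\widehat S\rceil$ equal intervals. If $s_k$ and
$t_k$ lie in the same interval, with left endpoint $\tau$, then
Lemma~\ref{lem:increment}(b) gives
\[
\|\N_2^{t_k}\N_1^{s_k}-\widehat Q_\tau\|\le4M^3/p\le1/(2\widehat S).
\]
The norm $\|x\|_{(\tau)}=\sum_{i\ge0}\|\widehat Q_\tau^ix\|_1$ satisfies
\[
\|x\|_1\le\|x\|_{(\tau)}\le\widehat S\|x\|_1,\qquad
\|\widehat Q_\tau x\|_{(\tau)}=\|x\|_{(\tau)}-\|x\|_1 .
\]
Hence $\|x_{k+1}\|_{(\tau)}\le\|x_k\|_{(\tau)}-\frac12\|x_k\|_1$ for such a
cycle. The cycles contained in one interval are consecutive. If they lead from
$x_a$ to $x_b$, summation gives
\begin{equation}\label{eq:run}
\sum_{k=a}^b\|x_k\|_1\le2\widehat S\,\|x_a\|_1 .
\end{equation}
Fewer than $p$ cycles have $s_k$ and $t_k$ in different intervals. Each of them
satisfies \eqref{eq:run} with $b=a+1$, since $1+M^2\le2\widehat S$. The sequence
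thus splits into at most $2p$ blocks, and each block multiplies the partial sum
of $\|x_k\|_1$ by at most $2\widehat S$. Therefore
\[
\sum_k\|x_k\|_1\le(2\widehat S)^{2p}\|x_0\|_1 .
\]

\emph{Step 3: the physical state.}
The increments of population~1 satisfy
$\|\delta_{j_0+2k+1}\|_1\le M\|x_k\|_1$. Together with \eqref{eq:first} and
$p\le17M^5S$, this bounds $\sum_j\|\delta_j\|_1$ as claimed. Finally,
$|X_t-X_t^c|\le L(a_0+\sum_j\|\delta_j\|_1)$.
\end{proof}

\subsection{Dependence on dimension and horizon}

\begin{definition}[Bounded spectrally stable games]
For $\Lambda\ge1$ and $0\le\rho<1$, the class $\mathcal M(d,T;\Lambda,\rho)$
consists of the games with state dimension $d$ and horizon $T$ such that:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $A_m,B_m,C_m,F_m,R_m^{-1},H_m^i,\bar H_m^i,\Gamma_m^i,\bar\Gamma_m^i$ have
norm at most $\Lambda$;
\item Assumption~\ref{ass:local} holds with
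$\|U_m(\tau)^{-1}\|\le e^{\Lambda T}$ for all $m$ and $\tau$;
\item $r(Q_\tau)\le\rho$ for all $\tau\in[0,T)$.
\end{enumerate}
\end{definition}

\begin{proposition}[The frozen transient is at most exponential]
\label{prop:shooting}
There is $C=C(\Lambda,\rho)$ such that every game in
$\mathcal M(d,T;\Lambda,\rho)$ satisfies $L\le e^{CT}$ and $S\le e^{CdT}$.
\end{proposition}

The proof is in Appendix~\ref{app:shooting}. With Theorem~\ref{thm:upper} it
gives
\begin{equation}\label{eq:class-upper}
\log\log G\le C(\Lambda,\rho)\,dT\qquad\text{on }\mathcal M(d,T;\Lambda,\rho).
\end{equation}

\section{Games with doubly exponential amplification}\label{sec:lower}

We first describe the games and their behavior at a fixed boundary. We then
compute the effect of the time between revisions and derive the lower bound.

\subsection{The games and their frozen cycles}

Fix $0<\kappa\le1/100$ and an even integer $\ell\ge2$. Put
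\[
g=(1+\kappa)^2,\qquad d_0=\ell+1,\qquad d=2\ell+2 .
\]
Write $u_1=(v,\alpha)$ and $u_2=(w,\beta)$, where $v,w$ take values in $\R^\ell$
and $\alpha,\beta$ are scalar. Each scalar control $f$ drives its own
two-dimensional block
\[
\dot x=A_0x+B_0f,\qquad
A_0=\begin{pmatrix}-1&1\\0&-1\end{pmatrix},\quad
B_0=\begin{pmatrix}0\\1\end{pmatrix}.
\]
Since $A_0+A_0^\top\preceq-I$, we have $\|e^{A_0t}\|\le e^{-t/2}$. We call the
first coordinate of a block its \emph{position}. From a zero initial state the
position is $Vf$, where
\[
(Vf)(t)=\int_0^t\varphi_1(t-r)f(r)\,dr,\qquad
(V^*f)(t)=\int_t^T\varphi_1(r-t)f(r)\,dr,
\]
and $\varphi_k(x)=x^{2k-1}e^{-x}/(2k-1)!$. The powers $V^k$ and $V^{*k}$ have
kernel $\varphi_k$. Both $V$ and $V^*$ have norm at most one on every $L^p$ and
from $L^1$ to $L^\infty$.

Let $V_i=V$ for odd $i$ and $V_i=V^*$ for even $i$. On $\R^\ell$-valued
functions define
\[
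(\D f)_i=V_i(gf_i+\kappa f_{i-1}),\qquad 1\le i\le\ell,\qquad f_0:=0 .
\]
Let $\eone$ be the first basis vector of $\R^\ell$. We take $R_m=I$, $C_m=0$,
$F_m=0$, zero cost offsets, and state costs for which the last line of
\eqref{eq:fbs} reads
\begin{align}
v&=-\D w+\kappa\eone V(\alpha-\beta), & \alpha&=\kappa V^*w_\ell
&&\text{(population 1)},\label{eq:pop1}\\
w&=\D v, & \beta&=\kappa V^*w_\ell
&&\text{(population 2)}.\label{eq:pop2}
\end{align}
In these two lines, $V$ applied to a control stands for the position of its
block, so a nonzero boundary state adds the free motion of that position.
Lemma~\ref{lem:realization} provides such costs, with coefficients independent
of $T$ and bounded by an absolute constant. We denote the game by
$\mathfrak G(\kappa,\ell)$.

\begin{proposition}[Behavior at a fixed boundary]\label{prop:frozen}
There is an absolute constant $C$ such that $\mathfrak G(\kappa,\ell)$ has the
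following properties for all $T\ge1$ and $\tau\in[0,T)$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Assumption~\ref{ass:local} holds, $\|U_m(\tau)^{-1}\|\le C$, and $L\le C$.
\item $\|\J_m^\tau\|\le1+6\kappa$, $r(Q_\tau)=0$, and
$S\le3\ell\kappa^{-1}e^{\kappa\ell T}$.
\item For a fixed boundary state, the stationarity map
$u\mapsto(u_m+B_m^\top y^m)_{m=1,2}$ defined by the first two lines of
\eqref{eq:fbs} is $\frac14$-strongly monotone and $3$-Lipschitz on
$\LL(\tau)^2$. Every continuation equilibrium satisfies
$\sup_{t\ge\tau}|X_t|\le C|X_\tau|$.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof all integral operators act on $[\tau,T]$.

(i) Given the opponent's plan and the boundary state $x$, \eqref{eq:pop1}
determines first $\alpha$ and then $v$, while \eqref{eq:pop2} determines first
$w$ and then $\beta$. Responses are therefore unique, so $U_m(\tau)$ has trivial
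kernel. The bounds on $V$ and $V^*$ give
$\|u_m\|_\infty\le C(|x|+\|u_n\|_1)$, and hence $L\le C$. For $u_n=0$,
\[
|U_m(\tau)^{-1}x|=|X_T|\le|x|+2\|u_m\|_\infty\le C|x| .
\]

(ii) Put $\iota w=(w,\kappa V^*w_\ell)$. Then
\[
\J_2^\tau(v,\alpha)=\iota\D v,\qquad
\J_1^\tau(w,\beta)
=\bigl(-\D w+\kappa\eone V(\kappa V^*w_\ell-\beta),\ \kappa V^*w_\ell\bigr).
\]
The norm bounds follow from $\|\D\|\le g+\kappa$. On the range of $\iota$ the
term containing $\eone$ vanishes, so
\begin{equation}\label{eq:cancel}
Q_\tau\iota=-\iota\D^2 .
\end{equation}
Since $Q_\tau$ maps into the range of $\iota$,
\[
\|Q_\tau^{k+1}\|\le\|\iota\|\,\|\D^{2k}\|\,\|Q_\tau\|\le2\|\D^{2k}\| .
\]
The operator matrix $\D$ is lower triangular with quasinilpotent Volterra
operators on its diagonal. Hence $r(\D)=0$ and $r(Q_\tau)=0$.

Write $\D=\D_0+\D_1$, with $\D_0$ diagonal and $\D_1$ subdiagonal, so that
$\|\D_1\|\le\kappa$. Since
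\[
\sum_{k\ge1}g^k\varphi_k(x)=(1+\kappa)e^{-x}\sinh((1+\kappa)x)\le e^{\kappa x},
\]
Young's inequality gives
\[
s:=\sum_{k\ge0}\|\D_0^k\|\le1+\int_0^Te^{\kappa x}\,dx\le e^{\kappa T}/\kappa .
\]
A word in $\D_0,\D_1$ with at least $\ell$ letters $\D_1$ is zero. Grouping the
other words by their number of letters $\D_1$ gives
\[
\sum_{k\ge0}\|\D^k\|\le\sum_{i=0}^{\ell-1}\kappa^is^{i+1}
\le\ell\kappa^{-1}e^{\kappa\ell T}.
\]
The bound on $S$ follows.

(iii) The linear part of the stationarity map is $I-\mathcal K_0-\mathcal K_1$,
where
\[
\mathcal K_0(v,\alpha,w,\beta)=(-\D_0w,0,\D_0v,0),\qquad
\|\mathcal K_1\|\le(1+2\sqrt2)\kappa\le4\kappa .
\]
Its norm is at most $1+g+4\kappa\le3$. The operator $V$ is a compression of the
convolution with symbol $(1+i\omega)^{-2}$, so
\[
\|V-V^*\|\le\sup_\omega\frac{4|\omega|}{(1+\omega^2)^2}=\frac{3\sqrt3}4<1.3 .
\]
Thus
$\langle\mathcal K_0u,u\rangle=\langle(\D_0-\D_0^*)v,w\rangle\le0.65g\|u\|_2^2$.
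Strong monotonicity follows from $0.65g+4\kappa<\frac34$. The constant term of
the map comes from the free motion and has $L^2$ norm at most $C|X_\tau|$. An
equilibrium therefore has $\|u\|_2\le4C|X_\tau|$, and
$|X_t|\le|X_\tau|+\|u\|_2$.
\end{proof}

\subsection{The effect of execution between revisions}

The cancellation \eqref{eq:cancel} requires $\alpha$ and $\beta$ to be revised
at the same boundary. We now compute what remains when they are not.

Let $X_0$ have position $1$ in the $\alpha$-block and all other coordinates
zero. Population~1 believes that the $\beta$-block also starts at position $1$,
and is otherwise correct. Population~2 believes that the whole state is zero.
Then $|\eps|=\sqrt2$. Under either belief the free motions of the two blocks
agree, so $u=0$ solves \eqref{eq:pop1}--\eqref{eq:pop2}. Both initial plans are
therefore zero. Along the true dynamics, the free motion adds
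$\kappa e^{-t}\eone$ to the equation for $v$ and nothing to the other
equations. We use these initial data for the rest of the paper.

Let population~1 act at odd $j$ and population~2 at even $j$. Put
$\chi_j=\one_{[\sigma_j,T]}$. Let $f^j$ be $(-1)^{\lfloor(j-1)/2\rfloor}$ times
the $\R^\ell$-valued component of $\delta_j$.

\begin{lemma}[Positive recursion]\label{lem:positive}
We have $f^1=\chi_1\kappa e^{-t}\eone$ and
\begin{equation}\label{eq:positive}
f^{j+1}=
\begin{cases}
\chi_{j+1}\D f^j, & j\text{ odd},\\[2pt]
\chi_{j+1}\Bigl(\D f^j
+\kappa^2\eone V\bigl(\one_{[\sigma_j,\sigma_{j+1})}V^*f_\ell^j\bigr)\Bigr),
& j\text{ even}.
\end{cases}
\end{equation}
All components of $f^j$ are nonnegative, and every revision is genuine.
\end{lemma}

\begin{proof}
The formula for $f^1$ follows from \eqref{eq:pop1} with $u_2=0$. Let $j$ be
even. Just before $\sigma_{j-1}$, the equations \eqref{eq:pop2} hold on
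$[\sigma_j,T]$; for $j=2$ this is because all controls are zero. They hold there
again after $\sigma_j$. Subtraction gives
\[
\delta w^j=\chi_j\D\,\delta v^{j-1},\qquad
\delta\beta^j=\chi_j\kappa V^*\delta w_\ell^j .
\]
The same argument for \eqref{eq:pop1} gives
\[
\delta\alpha^{j+1}=\chi_{j+1}\kappa V^*\delta w_\ell^j,\qquad
\delta v^{j+1}=\chi_{j+1}\bigl(-\D\,\delta w^j
+\kappa\eone V(\delta\alpha^{j+1}-\delta\beta^j)\bigr).
\]
Since
$\delta\alpha^{j+1}-\delta\beta^j
=-\kappa\one_{[\sigma_j,\sigma_{j+1})}V^*\delta w_\ell^j$,
this is \eqref{eq:positive}. All kernels in \eqref{eq:positive} are nonnegative.
The inequality $f_1^{j+1}\ge\chi_{j+1}gVf_1^j$ shows by induction that
$f_1^j>0$ on $(\sigma_j,T]$.
\end{proof}

By positivity, any single route through \eqref{eq:positive} gives a lower bound.
For $T\ge8$, let $N\ge1$ be the largest integer with $2N+1\le(1+\kappa)(T-5)$,
and put
\[
\mu=\frac{e^{\kappa T-9}}{\sqrt T},\qquad
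\Theta=\Bigl(\frac{\kappa\mu}2\Bigr)^\ell,\qquad
q=\ell N+2\le\ell T .
\]
Appendix~\ref{app:kernel} shows that
\begin{equation}\label{eq:kernel}
g^k\varphi_k(x)\ge\mu\qquad\text{for }k\in\{N,N+1\},\ x\in[T-5,T-3].
\end{equation}

\begin{lemma}[Gain of one round trip]\label{lem:trip}
Let $T\ge8$ and let $j$ be odd. Suppose that $\sigma_j,\dots,\sigma_{j+q}$ lie in
$[1,2]$ and that consecutive ones are at least $h$ apart. If $f_1^j\ge a>0$ on
$[3,4]$, then
\[
f_1^{j+q}\ge\frac{\kappa h\Theta}{50}\,a\qquad\text{on }[3,4].
\]
\end{lemma}

\begin{proof}
Let $P$ be multiplication by $\one_{[2,T]}$. All cutoffs involved equal one on
$[2,T]$. Moreover $(PV_iP)^k=PV_i^kP$, because each $V_i$ is one-sided. Dropping
nonnegative terms in \eqref{eq:positive} gives, on $[2,T]$ and for
$j\le b<b+k\le j+q$,
\begin{equation}\label{eq:routes}
f_i^{b+k}\ge g^kV_i^kPf_i^b,\qquad
f_i^{b+k}\ge\frac\kappa2\,g^kV_i^kPf_{i-1}^b .
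\end{equation}
The second inequality uses $g\le2$.

Put $I=[3,4]$ and $I'=[T-1,T]$. Both have length one, and distances between
their points lie in $[T-5,T-3]$. By \eqref{eq:kernel}, for $k\in\{N,N+1\}$,
\[
g^kV^k\one_I\ge\mu\ \text{ on }I',\qquad
g^kV^{*k}\one_{I'}\ge\mu\ \text{ on }I .
\]
The first inequality in \eqref{eq:routes} gives $f_1^{j+N+1}\ge\mu a$ on $I'$.
Now apply the second with $k=N$ successively for $i=2,\dots,\ell$. Each
application multiplies the bound by $\kappa\mu/2$ and moves it to the other
interval. Since $\ell$ is even, at the index $b=j+\ell N+1$ we obtain
\[
f_\ell^b\ge(\kappa/2)^{\ell-1}\mu^\ell a\ge\Theta a/\kappa\qquad\text{on }I .
\]
This index is even, so the second line of \eqref{eq:positive} applies.
Distances between $[1,2]$ and $I$ lie in $[1,3]$, where $\varphi_1\ge3e^{-3}$.
Hence
\[
f_1^{b+1}\ge\kappa^2h\,(3e^{-3})^2\,\Theta a/\kappa\qquad\text{on }I .
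\]
Finally, $b+1=j+q$ and $9e^{-6}>1/50$.
\end{proof}

\subsection{Sharp growth of the amplification factor}

\begin{theorem}[Doubly exponential amplification at spectral radius zero]
\label{thm:lower}
Let $0<\kappa\le1/100$, let $\ell\ge2$ be even, and let $T\ge8$. Put
\[
Y=\frac{\kappa}{150\,\ell T}
\Bigl(\frac{\kappa e^{\kappa T-9}}{2\sqrt T}\Bigr)^{\ell}.
\]
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $Y\ge1$, there is a finite alternating schedule of equally spaced times
in $[1,2]$ under which $\mathfrak G(\kappa,\ell)$ satisfies
\begin{equation}\label{eq:lower}
|X_5-X_5^c|>\kappa e^{Y-8}\,|\eps| .
\end{equation}
\item There is $C_\kappa$, depending only on $\kappa$, such that the
amplification factor of $\mathfrak G(\kappa,\ell)$ satisfies
\[
\bigl|\log\log G-\kappa\ell T\bigr|\le C_\kappa\,\ell\log T .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: growth of the increments.}
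Take
\[
h=\frac{150}{\kappa\Theta},\qquad \sigma_j=1+(j-1)h,\qquad
k=\Bigl\lfloor\frac1{hq}\Bigr\rfloor,\qquad j_*=1+kq .
\]
Then $\sigma_{j_*}\le2$. Since $1/(hq)\ge Y\ge1$, we have $k\ge1$ and $k>Y-1$.
Initially $f_1^1\ge\kappa e^{-4}$ on $[3,4]$. By Lemma~\ref{lem:trip}, each round
trip multiplies this bound by $3$. Hence
\[
f_1^{j_*}\ge\kappa e^{k-4}\qquad\text{on }[3,4].
\]

\emph{Step 2: growth of the physical state.}
Compare the schedule $\sigma_1,\dots,\sigma_{j_*}$ with the schedule obtained by
omitting its last time. Their executed controls differ by $\delta_{j_*}$. At
time $5$, their positions in the $v_1$-block therefore differ in absolute value
by
\[
(Vf_1^{j_*})(5)\ge\kappa e^{k-4}\min_{[1,2]}\varphi_1=2\kappa e^{k-6}.
\]
One of the two schedules thus has $|X_5-X_5^c|\ge\kappa e^{k-6}>\kappa e^{Y-7}$.
Since $|\eps|=\sqrt2<e$, this proves (a).

\emph{Step 3: the two-sided estimate.}
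From the definition, $\log Y\ge\kappa\ell T-C_\kappa\ell\log T$. So there is
$T_\kappa$, independent of $\ell$, such that $Y\ge2(8+\log(1/\kappa))$ for
$T\ge T_\kappa$. Part (a) then gives $\log G\ge Y/2$, which is the lower bound
in (b). For $8\le T<T_\kappa$ the lower bound follows from $\log\log G\ge0$
after enlarging $C_\kappa$.

Conversely, Proposition~\ref{prop:frozen} gives $M\le CT$ and
$S\le3\ell\kappa^{-1}e^{\kappa\ell T}$. Theorem~\ref{thm:upper} then yields
$\log\log G\le\kappa\ell T+C_\kappa\log(\ell T)$.
\end{proof}

\begin{corollary}[Optimal power of the transient]\label{cor:power}
For each fixed game $\mathfrak G(\kappa,\ell)$,
\[
\log G=S^{1+o(1)}\qquad\text{as }T\to\infty .
\]
No bound $\log G\le CM^aS^b$ with constants $C$, $a$, and $b<1$ holds for all
games satisfying Assumptions~\ref{ass:local} and~\ref{ass:spectral}, even with
$\rho=0$ and $d=6$.
\end{corollary}

\begin{proof}
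We have $M\le CT$ and $\log S\le\kappa\ell T+O(1)$. Theorem~\ref{thm:upper} gives
$\log\log G\le\log S+O(\log T)$. By Theorem~\ref{thm:lower}(b), both $\log S$ and
$\log\log G$ therefore equal $\kappa\ell T+O(\log T)$. Take $\ell=2$ for the last
assertion.
\end{proof}

\begin{corollary}[Worst case in dimension and horizon]\label{cor:worst}
There are absolute constants $\Lambda_0,T_0,c>0$ such that, for all
$\Lambda\ge\Lambda_0$, $0\le\rho<1$, $d\ge6$, and $T\ge T_0$,
\[
c\,dT\le\sup_{\mathcal M(d,T;\Lambda,\rho)}\log\log G\le C(\Lambda,\rho)\,dT .
\]
\end{corollary}

\begin{proof}
The upper bound is \eqref{eq:class-upper}. Let $\ell$ be the largest even
integer with $2\ell+2\le d$, so that $\ell\ge d/5$. Pad $\mathfrak G(1/100,\ell)$
to dimension $d$ by coordinates with zero dynamics and zero cost. By
Proposition~\ref{prop:frozen}, the result lies in $\mathcal M(d,T;\Lambda_0,0)$
for an absolute $\Lambda_0$. For large $T$, Theorem~\ref{thm:lower}(b) gives
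$\log\log G\ge\ell T/200$.
\end{proof}

\begin{remark}[Operator norm in place of spectral radius]\label{rem:norm}
Suppose that $L$ is bounded and $\|Q_\tau\|\le\theta$ at every boundary. If
$\theta<1$, then $S\le1/(1-\theta)$, and Theorem~\ref{thm:upper} bounds $\log G$
by a polynomial in $T$, independently of $d$. For every $\theta>1$, the games
$\mathfrak G(\kappa,\ell)$ with $(1+6\kappa)^2\le\theta$ meet the same
conditions, and their $\log G$ is exponential in $dT$ for large $T$. We do not
decide the case $\theta=1$.
\end{remark}

\section{Zeno limits and local implementation}\label{sec:zeno}

The schedules of Theorem~\ref{thm:lower} are finite, and the responses use the
true state and opponent plan. We now carry the lower bound over to the Zeno and
local-information settings of \cite{jyz}. Those settings require an initial
interval $[0,t_0]$ without revisions; any $t_0\in(0,1)$ will do.

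\subsection{The state reached at an accumulation}

We use \cite[Theorem~4.6]{jyz} in the following form. Assume the local and
global no-conjugate conditions. Let alternating genuine revisions increase to
$\bar t<T$, with no other opportunities, and let $r(Q_{\bar t})<1$. Then
$X_{\bar t-}$ exists, and the zero-extended remaining plans converge in $L^2$ to
the equilibrium restarted from $X_{\bar t-}$.

\begin{proposition}[Amplification in the Zeno limit]\label{prop:zeno}
Under the hypotheses of Theorem~\ref{thm:lower}\textup{(a)}, there is an
alternating sequence of genuine revisions increasing to $\bar t=5$ along which
the plans converge to the restarted equilibrium and
\[
|X_{5-}-X_5^c|>\kappa e^{Y-8}\,|\eps| .
\]
\end{proposition}

\begin{proof}
Take the schedule of Theorem~\ref{thm:lower}(a), which has at least $q\ge4$
times. Continue it by alternating times in $[5-\theta,5)$ that increase to $5$,
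where $0<\theta<1$. All revisions are genuine by Lemma~\ref{lem:positive}, and
$r(Q_5)=0$, so the quoted theorem applies.

The added increments vanish before $5-\theta$. By Lemma~\ref{lem:increment} and
Theorem~\ref{thm:upper}, the sum of their $L^\infty$ norms is at most
$L^2\overline G|\eps|$, independently of $\theta$. They therefore change the
state on $[0,5)$ by at most $\theta L^3\overline G|\eps|$. The strict inequality
\eqref{eq:lower} survives for small $\theta$.
\end{proof}

\subsection{Implementation from local observations}

The recoverability condition \cite[Assumption~5.1]{jyz} can be stated as
follows. For $b\in\R^{2d}$, let $\widetilde u_n$ be the plan of population $n$ in
the homogeneous equilibrium from $b$. Let $\widetilde X$ be the aggregate
trajectory driven by $\widetilde u_n$ alone, starting from $b$ with block $m$ set
to zero. The condition requires, for both $m$, that if block $m$ of
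$\widetilde X$ vanishes on $[0,t_0]$, then $\widetilde X_{t_0}=0$ and
$\widetilde u_n=0$ on $[t_0,T]$. Under this condition and the two no-conjugate
conditions, the local implementation of \cite[Theorem~5.2]{jyz} reproduces the
replanning process exactly on every finite schedule.

\begin{proposition}[Amplification under local implementation]\label{prop:local}
The game $\mathfrak G(\kappa,\ell)$ has an extension by uncontrolled, cost-free
coordinates, of total state dimension $3(2\ell+2)$, that has the same operators
$\J_m^\tau$ and satisfies the recoverability condition. Under the hypotheses of
Theorem~\ref{thm:lower}\textup{(a)}, its local implementation satisfies
\eqref{eq:lower}.
\end{proposition}

\begin{proof}
Write $z^m$ for the original mean. Add coordinates whose means
$o^m,\tilde o^m\in\R^{2\ell+2}$ satisfy
\[
\dot o^m=-o^m+z^n,\qquad \dot{\tilde o}^m=-2\tilde o^m+o^m+\tilde o^n,
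\]
where the terms with index $n$ enter through $C_m$. These coordinates affect
neither the costs nor the original dynamics. The responses, both no-conjugate
conditions, and the evolution of the original coordinates are unchanged.

Suppose that $(z^m,o^m,\tilde o^m)$ vanishes on $[0,t_0]$ along $\widetilde X$.
The two displayed equations give $z^n=0$ and $\tilde o^n=0$ there. The equation
for $\tilde o^n$ then gives $o^n=0$. Thus $\widetilde X=0$ on $[0,t_0]$. Since
$B_n$ is injective, $\widetilde u_n=0$ on $[0,t_0]$. An equilibrium plan is an
output of a constant-coefficient linear system and hence analytic, so
$\widetilde u_n=0$ on $[0,T]$. For \eqref{eq:lower}, use the same schedule and
initial data, with zero initial values and zero belief errors in the new
coordinates.
\end{proof}

\section{Conclusion}

Spectral stability at every boundary bounds the effect of a belief error
uniformly over revision schedules. Over bounded games the best such bound is
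doubly exponential in the product of dimension and horizon. One exponential is
the transient of the iteration at a fixed boundary. The other arises because
plans are executed between revisions, which can feed that transient back into
itself. Zero spectral radius, stable dynamics, and strong monotonicity of the
stationarity map do not prevent this, whereas a cycle norm uniformly below one
does when single responses are uniformly bounded.

Two questions remain. One is the worst case for $d\le5$. The other is how large
the amplification can be for generic spectrally stable coefficients, where the
exact cancellation \eqref{eq:cancel} is unavailable.

\appendix

\section{Shooting estimates}\label{app:shooting}

\begin{proof}[Proof of Proposition~\ref{prop:shooting}]
The classes increase with $\rho$, so we may assume $\rho\ge\frac12$. Constants
depend only on $\Lambda$ and $\rho$.

\emph{A single response.}
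Integrate the homogeneous system \eqref{eq:fbs} backward from $X_T=\xi$ and
$y_T^m=\bar\Hc_m\xi$, with opponent input $v$. Gronwall's inequality bounds the
solution by $e^{CT}(|\xi|+\|v\|_1)$ and gives
\[
X_\tau=U_m(\tau)\xi+b,\qquad |b|\le e^{CT}\|v\|_1 .
\]
Solving $X_\tau=x$ for $\xi$ yields $L\le e^{CT}$. The same argument shows that
$L<\infty$ under Assumption~\ref{ass:local} alone, since $U_m^{-1}$ is
continuous.

\emph{A characteristic matrix.}
Fix $\tau$, $f\in\LL(\tau)$, and $\zeta\in\mathbb C$. Take the homogeneous system
\eqref{eq:fbs} once for $m=1$ and once for $m=2$, with separate states
$X^{(1)},X^{(2)}$ and own controls $u_1,u_2$. Give the first copy the opponent
input $f+\zeta u_2$ and the second the opponent input $u_1$. If both states
vanish at $\tau$, then $u_1=\J_1^\tau(f+\zeta u_2)$ and $u_2=\J_2^\tau u_1$, so
\begin{equation}\label{eq:resolvent}
(I-\zeta Q_\tau)(f+\zeta u_2)=f .
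\end{equation}
Integrate the coupled system backward from
$\xi=(X_T^{(1)},X_T^{(2)})\in\mathbb C^{4d}$. The pair of states at $\tau$ has
the form $\mathsf U(\zeta)\xi+b$, where $\mathsf U$ is an entire matrix function
and $b$ is linear in $f$. For $|\zeta|\le2$, Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
\|\mathsf U(\zeta)\|\le e^{C_1T},\qquad |b|\le e^{C_1T}\|f\|_2,\qquad
\|u_2\|_2\le e^{C_1T}(|\xi|+\|f\|_2).
\end{equation}

The matrix $\mathsf U(0)$ is block triangular with diagonal blocks $U_1(\tau)$
and $U_2(\tau)$. Hence $|\det\mathsf U(0)|\ge e^{-4d\Lambda T}$. Moreover,
$\mathsf U(\zeta)$ is invertible for $|\zeta|<1/\rho$. Indeed, if
$\mathsf U(\zeta)\xi=0$, the solution with $f=0$ satisfies
$u_2=\zeta Q_\tau u_2$. Then $u_2=0$ and $u_1=0$, so both states vanish
identically and $\xi=0$.

\emph{The resolvent.}
The function
\[
\psi(\zeta)=4dC_1T-\log|\det\mathsf U(\zeta)|
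\]
is harmonic and nonnegative on $|\zeta|<1/\rho$, and
$\psi(0)\le4d(C_1+\Lambda)T$. On the circle $|\zeta|=\rho^{-1/2}$, Harnack's
inequality gives
\[
\psi(\zeta)\le\frac{1+\sqrt\rho}{1-\sqrt\rho}\,\psi(0)\le CdT .
\]
On this circle, therefore,
\[
\|\mathsf U(\zeta)^{-1}\|
\le\frac{\|\mathsf U(\zeta)\|^{4d-1}}{|\det\mathsf U(\zeta)|}\le e^{CdT}.
\]
Taking $\xi=-\mathsf U(\zeta)^{-1}b$ in \eqref{eq:resolvent} and
\eqref{eq:gronwall} gives $\|(I-\zeta Q_\tau)^{-1}\|\le e^{CdT}$. Cauchy's
estimate yields $\|Q_\tau^k\|\le\rho^{k/2}e^{CdT}$, and summation over $k$
completes the proof.
\end{proof}

\section{Cost coefficients of the example}\label{app:realization}

\begin{lemma}[Realization of forward and backward responses]
\label{lem:realization}
Let $A_m=I_{d_0}\otimes A_0$, $B_m=I_{d_0}\otimes B_0$, $R_m=I$, $C_m=0$, and
$F_m=0$. For any matrices $\Omega^+,\Omega^-\in\R^{2d_0\times2d_0}$ there are
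admissible state costs with zero offsets such that every solution of the first
two lines of \eqref{eq:fbs} satisfies
\[
-B_m^\top y^m=\bigl(\Omega^+\pi+\Omega^-V^*u\bigr)_m,\qquad m=1,2 .
\]
Here $u=(u_1,u_2)$, the vector $\pi$ collects the $2d_0$ positions, and the
subscript selects block $m$. The cost coefficients do not depend on $T$ and have
norm at most $C(1+\|\Omega^+\|+\|\Omega^-\|)$, with $C$ absolute.
\end{lemma}

\begin{proof}
Here $\mathsf A=I_{2d_0}\otimes A_0$. Put $\mathsf B=I_{2d_0}\otimes B_0$ and
\[
\Pi=-\Omega^+\otimes\begin{pmatrix}0&0\\1&0\end{pmatrix}
-\Omega^-\otimes\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
\Hc=-\mathsf A^\top\Pi-\Pi\mathsf A,\qquad \bar\Hc=\Pi .
\]
Choose $H_m^0=0$, $H_m^1=H_m^2=I$, and $\Gamma_m^i=2\one_{\{i=m\}}I-\Hc_{mi}$,
and likewise for the barred coefficients. The weights are nonnegative definite,
and \eqref{eq:blocks} returns the blocks of $\Hc$ and $\bar\Hc$.

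The function $\tilde y=(y^1,y^2)-\Pi X$ satisfies
\[
-\dot{\tilde y}=\mathsf A^\top\tilde y+\Pi\mathsf Bu,\qquad\tilde y_T=0 .
\]
Consequently,
\[
-\mathsf B^\top(y_t^1,y_t^2)
=-\mathsf B^\top\Pi X_t
-\int_t^T\mathsf B^\top e^{\mathsf A^\top(r-t)}\Pi\mathsf B\,u(r)\,dr .
\]
The claim follows from the identities
\[
-\mathsf B^\top\Pi=\Omega^+\otimes(1,0),\qquad
-\Pi\mathsf B=\Omega^-\otimes(1,0)^\top,\qquad
B_0^\top e^{A_0^\top x}(1,0)^\top=\varphi_1(x). \qedhere
\]
\end{proof}

For \eqref{eq:pop1}--\eqref{eq:pop2}, the matrix $\Omega^+$ collects the
coefficients of $V$ and $\Omega^-$ those of $V^*$. Every absolute row and column
sum is at most $g+2\kappa$, so $\|\Omega^\pm\|\le2$.

\section{The kernel inequality}\label{app:kernel}

We prove \eqref{eq:kernel}. Let $x\in[T-5,T-3]$ and $y=(1+\kappa)x$, so that
$y\ge2N+1$. We have
\[
g^k\varphi_k(x)=(1+\kappa)\,\frac{y^{2k-1}}{(2k-1)!}\,e^{-x}.
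\]
The ratio of the values at $k=N+1$ and $k=N$ is $y^2/(2N(2N+1))\ge1$. It
therefore suffices to treat $k=N$. Put $i=2N-1\ge1$. The definition of $N$
gives
\[
2T\ge i>(1+\kappa)(T-5)-4\ge T+\kappa T-10 .
\]
Using $y\ge i$, $x\le T-3$, and $i!\le e\,i^{i+1/2}e^{-i}$, we obtain
\[
g^N\varphi_N(x)\ge\frac{e^{i-1-x}}{\sqrt i}
\ge\frac{e^{\kappa T-8}}{\sqrt{2T}}\ge\mu .
\]

\end{document}
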